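# On the Local Minima of Continuous Models for MAX-SAT: Two Real Coordinates per Variable Approach the Semidefinite Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** A local continuous model of a formula gives each variable some real coordinates and adds up one smooth function per clause. We determine the approximation ratios that such models can guarantee at all second-order stationary points, which include all local minima. For every finite set of constraint types, the supremum is the integrality ratio of the basic semidefinite relaxation. For Boolean constraints it is reached within any $\varepsilon>0$ with two real coordinates per variable. The clause functions are trigonometric polynomials that do not depend on the formula, and each truth value is read from one coordinate. In particular, every local minimum can be made a $0.940$-approximation for MAX-2SAT, or a $0.878$-approximation for MAX-CUT. For fixed constraint types and $\varepsilon$, perturbed gradient descent attains the guarantee with high probability in $\tilde O(mn)$ real operations on $m$ variables and $n$ clauses. On a domain of $q$ values, $q$ coordinates suffice and $\Omega(\sqrt q)$ can be necessary. The clause functions come from a duality argument, and we give no useful bound on their degree.

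**Keywords** satisfiability problem, continuous optimization, local minimum, approximation ratio, semidefinite programming

## 1 Introduction

The satisfiability (SAT) problem asks for an assignment that satisfies all clauses of a formula. Its optimization form, MAX-SAT, asks for one that satisfies as many as possible. One approach to both problems replaces the Boolean variables by real ones, attaches a smooth function to each clause, and minimizes the sum by a descent method.

Gu, Gu and Du [1] studied this approach for the *UniSAT7* model. They proved that the Hessian is positive definite at every solution and deduced convergence rates near a solution. Their running time estimate, of order $mn\log(m+n)$ for a fixed clause length and convergence ratio, assumes that the search is not caught in a local minimum.

This leaves a design question. The clause functions are ours to choose. How good can we force the stopping points of descent to be, on every formula, and how many real coordinates does this take?

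We answer the first part exactly for second-order stationary points, and the second to within one coordinate for Boolean problems. Fix a finite set $\Gamma$ of constraint types, such as the clauses of length at most $l$. Let $\alpha_\Gamma$ be the integrality ratio of its basic semidefinite programming (SDP) relaxation.

- No local model whose objective attains its minimum, in any dimension, guarantees a ratio above $\alpha_\Gamma$ at all second-order stationary points (Theorem 1).
- For Boolean $\Gamma$ and every $\varepsilon>0$, one model with **two** real coordinates per variable guarantees $\alpha_\Gamma-\varepsilon$ at all such points of all instances (Theorems 2 and 9).
- If the clause functions and the rounding may use one shared coordinate, then $m+1$ real coordinates in total suffice (Theorem 10). *UniSAT7* uses $m$.

The ratio $\alpha_\Gamma-\varepsilon$ was already attainable by solving and rounding the SDP. Under the Unique Games Conjecture, exceeding $\alpha_\Gamma$ by a constant is NP-hard [3], and a proof of that conjecture has been announced [4]. What is new here is that the ratio holds at every local minimum of a fixed objective whose dimension per variable depends on neither the formula nor $\varepsilon$. Our proofs use no complexity assumption.

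Section 2 reviews related work. Section 3 defines local models and proves the upper limit. Section 4 constructs models that approach it, Section 5 analyzes a descent algorithm, and Section 6 concludes. The main technical lemma is proved in the Appendix.

## 2 Previous Work

The relevant work falls into five groups.

- *Continuous models of SAT.* The *UniSAT* models [1,2] and FourierSAT [5] use one real coordinate per variable. Karalias et al. [6] give sufficient conditions for gradient descent to succeed on the multilinear model. They also show how symmetries of a formula can trap it.

- *Non-oblivious local search.* Khanna et al. [7] improved discrete local optima by changing the potential function, reaching $1-2^{-l}$ for clauses of exactly $l$ literals. Filmus and Ward [8] obtained an optimal ratio for submodular maximization in this way. Our models are a continuous form of the same idea.

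- *Semidefinite programming.* The basic SDP has ratio above $0.878$ for MAX-CUT [9], above $0.940$ for MAX-2SAT [10,11], and $7/8$ for MAX-3SAT [12,13]. Raghavendra and Steurer [14] round it near-optimally for every $\Gamma$. Lemma 7 adapts their robustness and folding arguments, together with a minimax step as in [15]. Diffusions have also been used to round a given SDP solution [16].

- *Low-rank factorizations.* The Burer–Monteiro method [17] gives each variable a short vector. For MAX-CUT, dimension of order $\sqrt m$ generically removes all spurious second-order points [18]. The closest result to ours is due to Mei et al. [19]: in dimension $d\ge3$, local optima followed by random hyperplane rounding give ratio $0.878(1-1/(d-1))$. There the dimension grows like $1/\varepsilon$. Yau et al. [20] treat general constraints by descent on a vector relaxation whose dimension grows with the instance. Testing the Hessian on directions built from an optimal solution is a standard device in this area [19,21].

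- *Tools from elsewhere.* Lemma 5 is a simple case of the duality between potentials and occupation measures in stochastic control [22,23]. We also use synchronization by common noise on a circle [24] and Welford's running covariance identity [25]. The instance in Theorem 1 is a semidefinite analogue of the lifts of linear programming solutions in [26].

## 3 Local Models and the Semidefinite Bound

Let $D=\{0,\ldots,q-1\}$ with $q\ge2$. Let $\Gamma$ be a finite set of *payoff functions* $P:D^r\to[0,1]$, where the arity $r$ may depend on $P$. A clause is a payoff with $q=2$ and values in $\{0,1\}$.

An *instance* $I$ has $m$ variables and $n$ constraints $C=(P_C;v_1,\ldots,v_r)$, with positive weights $w_C$ of sum 1. A variable may be repeated in a constraint. For $x\in D^m$ write $x_C=(x_{v_1},\ldots,x_{v_r})$, and put

$$\mathrm{val}(x)=\sum_C w_CP_C(x_C),\qquad \mathrm{opt}(I)=\max_x\mathrm{val}(x).$$

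A *local model* of dimension $d$ consists of a $C^2$ *clause function* $\phi_P:(\mathbb R^d)^r\to\mathbb R$ for each $P\in\Gamma$ and a *rounding map* $\rho:\mathbb R^d\to D$. Its objective on $I$ is

$$f_I(y)=\sum_C w_C\,\phi_{P_C}(y_C),\qquad y\in(\mathbb R^d)^m. \tag{1}$$

We require every $f_I$ to attain its minimum. The assignment $\rho(y)$ is obtained by applying $\rho$ to each $y_v$. The clause polynomials of *UniSAT7* give an objective of the form (1) with $d=1$. A penalty on single variables can be included in the clause functions, where it is weighted by occurrences.

A model is *periodic* if $d=q$, each $\phi_P$ is a trigonometric polynomial of period 1 in every coordinate, and the rounding map is

$$\rho_0(y_v)=\lfloor q\,y_v^{(1)}\rfloor \bmod q .$$

For $q=2$, the truth value is decided by the half-period in which the first coordinate lies.

We measure directions $u\in(\mathbb R^d)^m$ in the norm

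$$\|u\|^2=\sum_v\pi_v|u_v|^2,\qquad \pi_v=\frac1m+\sum_{C\ni v}w_C. \tag{2}$$

The sum $\sum_v\pi_v$ is bounded in terms of $\Gamma$. A point $y$ is a *$\gamma$-second-order point* if, for all $u$,

$$|\nabla f_I(y)\cdot u|\le\gamma\|u\|,\qquad u^T\nabla^2f_I(y)\,u\ge-\gamma\|u\|^2 .$$

For $\gamma=0$ we say *second-order point*. Every local minimum is one.

To describe the basic SDP, put $k=q-1$. Fix vertices $e(0),\ldots,e(q-1)$ of a regular simplex $\Delta\subset\mathbb R^k$, normalized so that a uniformly random vertex has mean $0$ and covariance $\mathrm{Id}$. Every function of $b\in D$ is an affine function of $e(b)$.

A feasible solution consists of vectors $p_v\in\mathbb R^k$, a positive semidefinite matrix $K$ with $k\times k$ blocks $K_{vw}$, and a distribution $\nu_C$ on assignments $a$ to the variables of each constraint $C$. They must satisfy

$$\mathbb E_{\nu_C}e(a_v)=p_v,\qquad \mathrm{Cov}_{\nu_C}\big(e(a_v),e(a_w)\big)=K_{vw}\qquad(v,w\in C), \tag{3}$$

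including when $v=w$. The maximum of $\sum_Cw_C\mathbb E_{\nu_C}P_C$ is $\mathrm{sdp}(I)$. This is the relaxation of [3,14] in centered coordinates. We set $\alpha_\Gamma=\inf\mathrm{opt}(I)/\mathrm{sdp}(I)$ over the instances with $\mathrm{sdp}(I)>0$.

We treat ratios and additive errors together. For $\alpha\ge0$ and $\beta\in\mathbb R$, consider the condition

$$\mathrm{opt}(I)\ge\alpha\,\mathrm{sdp}(I)-\beta\quad\text{for every instance } I \text{ of }\Gamma. \tag{4}$$

**Theorem 1.** *Suppose that a local model, of any dimension, satisfies $\mathrm{val}(\rho(y))\ge\alpha\,\mathrm{opt}(I)-\beta$ at every second-order point of every instance $I$. Then (4) holds.*

*Proof.* Take an instance $I$ and an optimal SDP solution. Form an instance $\tilde I$ on the variables $(v,b)$, $b\in D$. For each $C$ and each $a$ with $\nu_C(a)>0$, it has the constraint

$$\big(P_C;(v_1,a_{v_1}),\ldots,(v_r,a_{v_r})\big)$$

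with weight $w_C\nu_C(a)$. The assignment $(v,b)\mapsto b$ shows that $\mathrm{opt}(\tilde I)\ge\mathrm{sdp}(I)$.

Let $y$ minimize $f_I$, and put $\tilde y_{v,b}=y_v$. The value of $\rho(\tilde y)$ in $\tilde I$ equals that of $\rho(y)$ in $I$, so it is at most $\mathrm{opt}(I)$. It remains to show that $\tilde y$ is a second-order point.

Any direction $\tilde u$ can be written as $\tilde u_{v,b}=c_v+A_ve(b)$. Let $(W_v)$ be a Gaussian vector with mean $(p_v)$ and covariance $K$, and put $u_v=c_v+A_vW_v$. By (3), for each $C$ the vector $(u_v)_{v\in C}$ has the same first and second moments as $(\tilde u_{v,a_v})_{v\in C}$ with $a\sim\nu_C$. Hence

$$\nabla f_{\tilde I}(\tilde y)\cdot\tilde u=\mathbb E\,[\nabla f_I(y)\cdot u]=0,\qquad \tilde u^T\nabla^2f_{\tilde I}(\tilde y)\tilde u=\mathbb E\,[u^T\nabla^2f_I(y)u]\ge0.\qquad\square$$

## 4 Approximation Ratios

The main result is a converse of Theorem 1 in dimension $q$.

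**Theorem 2.** *Suppose that (4) holds, and let $0<\varepsilon<1$. There are a periodic model and a number $\gamma>0$, depending only on $\Gamma,\alpha,\beta,\varepsilon$, such that every $\gamma$-second-order point $y$ of every instance $I$ satisfies*

$$\mathrm{val}(\rho_0(y))\ge\alpha\,\mathrm{opt}(I)-\beta-\varepsilon. \tag{5}$$

We first reduce (5) to an inequality about a single constraint. Write $\mathbb T^j=\mathbb R^j/\mathbb Z^j$.

**Definition 3.** *A test on a flat $q$-dimensional torus $\mathbb X$ is a finite family of continuous maps $V_0,\ldots,V_s:\mathbb X\times D\to\mathbb R^q$. For $y\in\mathbb X^r$ and $a\in D^r$, let $V_j(y,a)$ be the concatenation of the vectors $V_j(y_i,a_i)$. The operators of the test are*

$$L_a\phi(y)=\nabla\phi(y)\cdot V_0(y,a)+\frac12\sum_{j=1}^sV_j(y,a)^T\,\nabla^2\phi(y)\,V_j(y,a). \tag{6}$$

**Lemma 4.** *Suppose that a periodic model and a test on $\mathbb T^q$ satisfy*

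$$L_a\phi_P(y)\le P(\rho_0(y))-\alpha P(a)+\beta+\varepsilon/2 \tag{7}$$

*for all $P$, $y$ and $a$. Then the conclusion of Theorem 2 holds.*

*Proof.* Let $x^*$ be an optimal assignment of $I$, and put $u_j=(V_j(y_v,x^*_v))_v$. The norms $\|u_j\|$ are bounded independently of $I$ and $y$. Summing (7) with $a=x^*_C$ and weights $w_C$ gives

$$\nabla f_I(y)\cdot u_0+\frac12\sum_{j\ge1}u_j^T\nabla^2f_I(y)u_j\le\mathrm{val}(\rho_0(y))-\alpha\,\mathrm{opt}(I)+\beta+\varepsilon/2 .$$

At a $\gamma$-second-order point the left side is at least $-\varepsilon/2$, if $\gamma$ is a sufficiently small constant. □

We will choose the test first and obtain the clause functions by duality. Let $L_a$, $a\in D^r$, be linear differential operators with continuous coefficients on a torus $\mathbb Y$. A probability measure $\mu$ on $\mathbb Y\times D^r$ is *stationary* if $\int L_a\phi(y)\,d\mu(y,a)=0$ for every smooth $\phi$ on $\mathbb Y$.

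**Lemma 5.** *Let $g$ be continuous on $\mathbb Y\times D^r$. If $\int g\,d\mu>0$ for every stationary $\mu$, then some smooth $\phi$ satisfies $L_a\phi(y)<g(y,a)$ everywhere.*

*Proof.* Otherwise the affine set $\{g-L\phi\}$ misses the open convex cone of strictly positive continuous functions. The Hahn–Banach and Riesz theorems then give a probability measure $\mu$ with $\int(g-L\phi)\,d\mu\le0$ for all $\phi$. Scaling $\phi$ by arbitrary real numbers shows that $\mu$ is stationary. Taking $\phi=0$ gives $\int g\,d\mu\le0$, a contradiction. □

A stationary measure describes a game. Each of $r$ players has a state in $\mathbb X$, and all are driven by the same noise. An adversary who sees the states feeds player $i$ a changing value $a_i$. The players must output values whose long-run payoff is nearly $\alpha$ times that of the inputs, minus $\beta$. Our players record the means and covariances of the inputs and round the record later.

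**Definition 6.** *A sketch of length $M$ is a pair $(p,U)$ with $p\in\mathbb R^k$ and $U\in\mathbb R^{k\times M}$. Sketches $(p_i,U_i)$, $1\le i\le r$, $\delta$-match a distribution $\nu$ on $D^r$ if, for all $i$ and $i'$,*

$$|p_i-\mathbb E_\nu e(a_i)|\le\delta,\qquad \big|U_iU_{i'}^T-\mathrm{Cov}_\nu(e(a_i),e(a_{i'}))\big|\le\delta .$$

Here matrices carry the Frobenius norm. The essential point of the next lemma is that $\delta$ does not depend on $M$.

**Lemma 7.** *Suppose that (4) holds. For every $\sigma>0$ there is $\delta>0$ with the following property. For every $M$ and every finite set $\Sigma$ of sketches of length $M$, there are maps $F_1,\ldots,F_J:\Sigma\to D$ such that*

$$\frac1J\sum_{h=1}^JP\big(F_h(s_1),\ldots,F_h(s_r)\big)\ge\alpha\,\mathbb E_\nu P-\beta-\sigma \tag{8}$$

*whenever $P\in\Gamma$ and $s_1,\ldots,s_r\in\Sigma$ $\delta$-match $\nu$.*

*Proof.* Choose $t\in(0,1)$ with $2\alpha t<\sigma$. In this proof, implied constants depend only on $\Gamma$. Suppose that the variables of an instance $I$ carry sketches $(p_v,U_v)$ of a common length, and that the sketches in each constraint $C$ $\delta$-match some $\nu_C$. We claim that, for $\delta$ small in terms of $t$,

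$$\mathrm{sdp}(I)\ge\sum_Cw_C\mathbb E_{\nu_C}P_C-2t. \tag{9}$$

Discard the variables that occur in no constraint. If positions $i$ and $i'$ of $C$ hold the same variable, then $\mathbb E_{\nu_C}|e(a_i)-e(a_{i'})|^2=O(\delta)$. So, after a change of $O(\delta)$ in total variation, $\nu_C$ is a distribution on assignments to the distinct variables of $C$.

Put $Y_{vw}=p_vp_w^T+U_vU_w^T$. Under the uniform distribution, the constant 1, the coordinates of the $e(a_v)$, and the products of two such coordinates from different variables are orthonormal. We can therefore change $(1-t)\nu_C+t\cdot\mathrm{uniform}$ by a signed measure of size $O(\delta)$ and total mass zero, so that the result $\nu_C'$ satisfies

$$\mathbb E_{\nu'_C}e(a_v)=(1-t)p_v,\qquad \mathbb E_{\nu'_C}e(a_v)e(a_w)^T=(1-t)Y_{vw}\quad(v\ne w).$$

For small $\delta$ the uniform part keeps $\nu'_C$ nonnegative.

The mean of $e(a_v)$ determines the law of $a_v$. Hence $S_v=\mathbb E_{\nu'_C}e(a_v)e(a_v)^T$ does not depend on $C$. Moreover, $S_v-(1-t)Y_{vv}=t\,\mathrm{Id}+O(\delta)$ is positive semidefinite. The covariances under the $\nu'_C$ are the corresponding blocks of

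$$K_{vw}=(1-t)U_vU_w^T+t(1-t)p_vp_w^T+\mathbf 1_{v=w}\big(S_v-(1-t)Y_{vv}\big).$$

This is a sum of three positive semidefinite matrices. We have found a feasible SDP solution, and each payoff has changed by at most $t+O(\delta)\le2t$. This proves (9).

Now consider a finite zero-sum game. A row is a tuple $(P;s_1,\ldots,s_r)$ whose sketches $\delta$-match some distribution. Among these distributions choose $\nu$ with the largest $\mathbb E_\nu P$. A column is a map $F:\Sigma\to D$. The entry is

$$P(F(s_1),\ldots,F(s_r))-\alpha\,\mathbb E_\nu P+\beta .$$

A distribution on rows is an instance with variable set $\Sigma$. By (4) and (9), some column earns at least $-2\alpha t$ against it. By the minimax theorem, one distribution on columns earns at least $-2\alpha t$ against every row. Approximating its probabilities by rationals gives (8). □

The next lemma stores a sketch in the successive digits of a point of $\mathbb T^k$. Let

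$$\mathbb X=(\mathbb R/T\mathbb Z)\times\mathbb T^k .$$

In a state $(\theta,z)\in\mathbb X$ we call $\theta$ the *clock* and $z$ the *register*. Let $\mathbb Y_r\subset\mathbb X^r$ be the torus on which all clocks agree. If $V_0$ has clock component 1 and $V_1$ has clock component 0, then the operators of the test $(V_0,V_1)$ act on functions on $\mathbb Y_r$.

**Lemma 8.** *Suppose that (4) holds, and let $0<\varepsilon<1$. There are $T>0$, a test $(V_0,V_1)$ with these clock components, and finitely many disjoint closed boxes in $\mathbb X$, called cells and labelled by elements of $D$, with the following property. Let $P\in\Gamma$. Let $G\ge0$ be a continuous function on $\mathbb Y_r$ that equals $P(b_1,\ldots,b_r)$ whenever each $y_i$ lies in a cell labelled $b_i$. Then every stationary measure $\mu$ on $\mathbb Y_r\times D^r$ satisfies*

$$\int\big(G(y)-\alpha P(a)+\beta\big)\,d\mu\ge-\varepsilon/4 .$$

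*Proof.* The proof is given in the Appendix. □

*Proof of Theorem 2.* Take the test and the cells of Lemma 8.

*Step 1: the rounding map.* There is a smooth diffeomorphism $\Psi:\mathbb X\to\mathbb T^q$ that sends each cell labelled $b$ into the interior of $\rho_0^{-1}(b)$. Indeed, on a connected manifold of dimension at least two, a diffeomorphism can carry any finite list of distinct points to any other list of the same length. Choose one that places the centers of the cells correctly. Precede it by a diffeomorphism, supported in slightly larger disjoint boxes, that shrinks each cell sufficiently toward its center.

Choose continuous functions $\chi_b:\mathbb X\to[0,1]$ that equal 1 on the cells labelled $b$ and vanish wherever $\rho_0\circ\Psi\ne b$. On $\mathbb X^r$ define

$$G_P(y)=\sum_{b\in D^r}P(b)\prod_i\chi_{b_i}(y_i),\qquad g_P(y,a)=G_P(y)-\alpha P(a)+\beta+\varepsilon/2 .$$

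Then $G_P(y)\le P(\rho_0\Psi(y_1),\ldots,\rho_0\Psi(y_r))$. By Lemmas 8 and 5, there is a smooth function $\Phi_P(\theta,z_1,\ldots,z_r)$ with

$$L_a\Phi_P<g_P(\cdot,a)\quad\text{on }\mathbb Y_r,\text{ for all }a. \tag{10}$$

*Step 2: unequal clocks.* Extend $\Phi_P$ to $\mathbb X^r$ by using $\theta_1$ as its first argument. Put $\vartheta_i=2\pi\theta_i/T$ and

$$E(y)=\sum_{i=2}^r\big(1-\cos(\vartheta_i-\vartheta_1)\big).$$

The function $E$ vanishes exactly on $\mathbb Y_r$. By (10) and compactness, there are $A,c>0$ such that, for all $P$ and $a$,

$$L_a\Phi_P\le g_P(\cdot,a)+AE-c\quad\text{on }\mathbb X^r. \tag{11}$$

Add two fields $V_2,V_3$ to the test. Their register components are zero, and their clock components, measured in the angle $\vartheta$, are $\tau\cos\vartheta$ and $\tau\sin\vartheta$. The operators become $L_a+\tau^2S$, where $S$ does not depend on $\tau$. For a smooth $2\pi$-periodic $\psi$ and $x=\vartheta_i-\vartheta_1$, formula (6) gives

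$$L_a\psi(x)=0,\qquad S\psi(x)=(1-\cos x)\,\psi''(x).$$

The Fejér kernel $(1-\cos\ell x)/(\ell(1-\cos x))$ has mean 1. So we may choose a periodic $\psi$ whose second derivative is this kernel minus 1. Then $S\psi(x)\le2/\ell-(1-\cos x)$. Define

$$\phi_P=\Phi_P+A\tau^{-2}\sum_{i=2}^r\psi(\vartheta_i-\vartheta_1).$$

By (11),

$$(L_a+\tau^2S)\phi_P\le g_P(\cdot,a)-c+\tau^2\max|S\Phi_P|+2Ar/\ell .$$

Choose $\ell$ large and $\tau$ small, the same for all $P$. Then $(L_a+\tau^2S)\phi_P<g_P(\cdot,a)$ on all of $\mathbb X^r$.

*Step 3: the periodic model.* Transport the functions to $(\mathbb T^q)^r$ by applying $\Psi$ in each argument. By the chain rule, the operators keep the form (6). The new fields are

$$D\Psi\,V_0+\frac12\sum_{j\ge1}D^2\Psi[V_j,V_j]\qquad\text{and}\qquad D\Psi\,V_j\quad(j\ge1).$$

The inequality of Step 2 is strict and holds between continuous functions on a compact set. It therefore survives when each $\phi_P$ is replaced by a trigonometric polynomial sufficiently close in the $C^2$ norm. Together with the bound on $G_P$, this gives (7). Lemma 4 completes the proof. □

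**Theorem 9.** *Let $\Gamma$ be a finite set of payoff functions, not all zero.*

*(a) The supremum of the ratios that local models guarantee at all second-order points of all instances is $\alpha_\Gamma$. Periodic models have the same supremum.*

*(b) There are periodic models of dimension two that guarantee ratio $0.878$ for MAX-CUT, $0.940$ for MAX-2SAT, and $7/8-\varepsilon$ for clauses of length at most three, for any fixed $\varepsilon>0$.*

*(c) Suppose that $\mathrm{sdp}(I)\to1$ forces $\mathrm{opt}(I)\to1$ on instances of $\Gamma$. Then for every $\varepsilon>0$ there is a periodic model in which every second-order point of every instance with $\mathrm{opt}(I)=1$ rounds to value at least $1-\varepsilon$.*

*Proof.* Theorem 1 with $\beta=0$ gives the upper bound in (a). For the lower bound, give any identically zero payoff the zero clause function and disregard its constraints. A uniformly random assignment then shows that $\mathrm{opt}(I)$ is at least a positive constant depending only on $\Gamma$. So the additive error in Theorem 2, with $\alpha=\alpha_\Gamma$ and $\beta=0$, yields an arbitrarily small loss in ratio. Part (b) follows from the SDP bounds in [9–13].

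For (c), choose $\delta>0$ such that $\mathrm{sdp}(I)\ge1-\delta$ implies $\mathrm{opt}(I)\ge1-\varepsilon/2$. Take $\alpha=1/\delta$ and $\beta=\alpha-1+\varepsilon/2$. The right side of (4) is always at most $1-\varepsilon/2$, and it is negative when $\mathrm{sdp}(I)<1-\delta$. Thus (4) holds. Apply Theorem 2 with error $\varepsilon/2$. □

The hypothesis of (c) holds for 2-SAT and for Horn clauses of bounded length [27]. More generally, it holds for constraint languages of bounded width ([28]; see also [29, §3.16]).

The clock need not be copied to every variable.

**Theorem 10.** *Let $q=2$, suppose that (4) holds, and let $0<\varepsilon<1$. There are smooth periodic functions $\Phi_P$ and a map $\rho:\mathbb R^2\to\{0,1\}$ with the following property. For every instance $I$, at every point of $\mathbb R^{m+1}$ where*

$$f(\theta,z_1,\ldots,z_m)=\sum_Cw_C\Phi_{P_C}(\theta,z_C)$$

*has zero gradient and positive semidefinite Hessian, the assignment $x_v=\rho(\theta,z_v)$ has value at least $\alpha\,\mathrm{opt}(I)-\beta-\varepsilon$.*

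*Proof.* Take $\Phi_P$ from (10) and $\rho=\rho_0\circ\Psi$. Sum (10) over the constraints as in Lemma 4. The two directions have $\theta$-components 1 and 0. □

For larger domains, some growth of the dimension is unavoidable.

**Theorem 11.** *Let $\Gamma$ consist of the $q$ unary payoffs $\mathbf 1[x=b]$, for which $\mathrm{opt}=\mathrm{sdp}$. If a local model of dimension $d$ guarantees value at least $\mathrm{opt}(I)-1/q^2$ at all second-order points, then $(d+1)(d+2)/2\ge q$.*

*Proof.* Consider one variable with all $q$ constraints, equally weighted. Let $y$ minimize the objective, and let $b=\rho(y)$. Consider the probability vectors $w$ of weights that give the same gradient and Hessian at $y$. They form a polytope cut from the nonnegative orthant by $s=1+d+d(d+1)/2$ linear equations.

A vertex minimizing $w_b$ has $w_b\le1/q$ and at most $s$ nonzero entries. For this instance, $y$ is a second-order point that rounds to value at most $1/q$, while the optimum is at least $1/s$. Hence $1/s-1/q\le1/q^2$, which forces $s\ge q$. □

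## 5 An Algorithm for the Periodic Model

Fix $\Gamma,\alpha,\beta,\varepsilon$ and a model from Theorem 2. Assume that every variable occurs in a constraint. Fig.1 shows steepest descent in the norm (2), with a Gaussian perturbation. We count arithmetic operations, evaluations of elementary functions, and Gaussian samples at unit cost.

```
Procedure Descent(I, y)
begin
    best := round(y);
    for t := 1 to limit do
    begin
        /* descent step */
        g := gradient of f_I at y;
        for each variable v do
            y_v := y_v - step * (g_v/pi_v + noise * gaussian()/sqrt(pi_v));
        /* read the first coordinates */
        if val(round(y)) > val(best) then best := round(y);
    end;
    return best;
end.
```

Fig.1. Perturbed steepest descent on the periodic model.

**Proposition 12** [30]**.** *Let $f$ be bounded below on a Euclidean space, with $\ell_1$-Lipschitz gradient and $\ell_2$-Lipschitz Hessian. Let $0<\gamma'\le\ell_1^2/\ell_2$. Run perturbed gradient descent from $y_0$ with suitable step size and noise. With probability at least $1-p$, one of the first $\tilde O(1+\ell_1(f(y_0)-\inf f)/\gamma'^2)$ iterates has gradient norm at most $\gamma'$ and least Hessian eigenvalue at least $-\sqrt{\ell_2\gamma'}$. The notation hides polylogarithmic factors in the dimension, $1/p$ and the displayed parameters.*

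**Theorem 13.** *Under the assumptions above, the following hold for every instance.*

*(a) From any starting point and with suitable parameters, Descent returns an assignment meeting the bound (5) with probability at least $1-1/(m+1)$. It uses $\tilde O(m)$ iterations and $\tilde O(mn)$ operations.*

*(b) With no noise and a sufficiently small constant step, the iterates converge from almost every starting point to a point satisfying (5).*

*Proof.* The clause functions have bounded derivatives, and $\pi_v\ge1/m$. Therefore

$$|D^2f_I[u,u]|=O(\|u\|^2),\qquad |D^3f_I[u,u,u]|=O\Big(\sum_v\pi_v|u_v|^3\Big)=O(\sqrt m\,\|u\|^3).$$

In the coordinates $\sqrt{\pi_v}\,y_v$ we may thus take $\ell_1=\Theta(1)$ and $\ell_2=\Theta(\sqrt m)$. Also $|f_I|=O(1)$.

Apply Proposition 12 with $\gamma'$ a small constant multiple of $m^{-1/2}$. It yields a $\gamma$-second-order point within $\tilde O(m)$ iterations, each costing $O(n)$ operations. Theorem 2 gives (a).

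For (b), take a step smaller than $1/\ell_1$. The objective is real analytic, and the iterates have a cluster point on the torus. The Łojasiewicz argument of [31], applied there, shows that they converge to a critical point. By [32], the starting points whose limit has a negative Hessian eigenvalue form a null set. Theorem 2 applies to all other limits. □

## 6 Conclusion

For a fixed finite set of constraint types, the guarantees available at the second-order points of local models are those of the basic SDP, up to an arbitrarily small error. Two real coordinates per Boolean variable are enough, and descent attains the guarantee without starting near an optimum.

The theorems concern approximation and do not give an exact algorithm for SAT. The clause functions are not explicit, and the hidden constants may be enormous. It remains open whether one coordinate per Boolean variable suffices without a shared clock, and how the degree must grow as $\varepsilon\to0$.

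## References

[1] Gu J, Gu Q P, Du D Z. On optimizing the satisfiability (SAT) problem. *J. Comput. Sci. & Technol.*, 1999, 14(1).

[2] Gu J. Global optimization for satisfiability (SAT) problem. *IEEE Trans. Knowledge and Data Engineering*, 1994, 6(3).

[3] Raghavendra P. Optimal algorithms and inapproximability results for every CSP? In *Proc. STOC*, 2008.

[4] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, Sept. 2026.

[5] Kyrillidis A, Shrivastava A, Vardi M Y, Zhang Z. FourierSAT: A Fourier expansion-based algebraic framework for solving hybrid Boolean constraints. In *Proc. AAAI*, 2020.

[6] Karalias N, Peltonen S, Kostin N, Jegelka S. On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804, 2026.

[7] Khanna S, Motwani R, Sudan M, Vazirani U. On syntactic versus computational views of approximability. *SIAM J. Computing*, 1998, 28(1).

[8] Filmus Y, Ward J. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Computing*, 2014, 43(2).

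[9] Goemans M X, Williamson D P. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995, 42(6).

[10] Lewin M, Livnat D, Zwick U. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. In *Proc. IPCO*, 2002.

[11] Brakensiek J, Huang N, Zwick U. Tight approximability of MAX 2-SAT and relatives, under UGC. In *Proc. SODA*, 2024.

[12] Karloff H, Zwick U. A 7/8-approximation algorithm for MAX 3SAT? In *Proc. FOCS*, 1997.

[13] Zwick U. Computer assisted proof of optimal approximability results. In *Proc. SODA*, 2002.

[14] Raghavendra P, Steurer D. How to round any CSP. In *Proc. FOCS*, 2009.

[15] Brown-Cohen J, Raghavendra P. Combinatorial optimization algorithms via polymorphisms. arXiv:1501.01598, 2015.

[16] Eldan R, Naor A. Krivine diffusions attain the Goemans–Williamson approximation ratio. arXiv:1906.10615, 2019.

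[17] Burer S, Monteiro R D C. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Programming*, 2003, 95.

[18] Boumal N, Voroninski V, Bandeira A S. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. In *Proc. NIPS*, 2016.

[19] Mei S, Misiakiewicz T, Montanari A, Oliveira R I. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In *Proc. COLT*, 2017.

[20] Yau M, Karalias N, Lu E, Xu J, Jegelka S. Are graph neural networks optimal approximation algorithms? In *Proc. NeurIPS*, 2024.

[21] McRae A D, Boumal N. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optimization*, 2024, 34(2).

[22] Fleming W H, Vermes D. Convex duality approach to the optimal control of diffusions. *SIAM J. Control and Optimization*, 1989, 27(5).

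[23] Stockbridge R H. Time-average control of martingale problems: A linear programming formulation. *Annals of Probability*, 1990, 18(1).

[24] Baxendale P H. Asymptotic behaviour of stochastic flows of diffeomorphisms: Two case studies. *Probability Theory and Related Fields*, 1986, 73.

[25] Welford B P. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 1962, 4(3).

[26] Yoshida Y. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. In *Proc. STOC*, 2011.

[27] Zwick U. Finding almost-satisfying assignments. In *Proc. STOC*, 1998.

[28] Barto L, Kozik M. Robustly solvable constraint satisfaction problems. *SIAM J. Computing*, 2016, 45(4).

[29] Brady Z. Notes on CSPs and polymorphisms. arXiv:2210.07383, 2022.

[30] Jin C, Netrapalli P, Ge R, Kakade S M, Jordan M I. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *J. ACM*, 2021, 68(2).

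[31] Absil P-A, Mahony R, Andrews B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optimization*, 2005, 16(2).

[32] Lee J D, Panageas I, Piliouras G, Simchowitz M, Jordan M I, Recht B. First-order methods almost always avoid strict saddle points. *Math. Programming*, 2019, 176.

[33] Figalli A. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. *J. Functional Analysis*, 2008, 254(1).

[34] Trevisan D. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electronic J. Probability*, 2016, 21.

## Appendix. The Proof of Lemma 8

We use the superposition principle in the following form.

**Proposition 14** [33,34]**.** *Let $\mathcal L=b\cdot\nabla+\frac12\mathrm{tr}(A\nabla^2)$ on a flat torus, where $b$ and $A$ are bounded and Borel and $A$ is positive semidefinite. Let $\mu_0$ be a probability measure with $\int\mathcal L\phi\,d\mu_0=0$ for all smooth $\phi$. Then on every finite time interval there is a continuous process $Y_t$, with law $\mu_0$ at every time, such that $\phi(Y_t)-\int_0^t\mathcal L\phi(Y_s)\,ds$ is a martingale for every smooth $\phi$.*

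The cited theorems are stated in Euclidean space. The torus case follows by embedding the torus smoothly and extending the transported coefficients by zero.

**Parameters.** Put

$$\sigma=\frac{\varepsilon}{20(1+\alpha+|\beta|)},\qquad R=\lceil1/\sigma\rceil,$$

and take $\delta$ from Lemma 7. We will choose a large integer $M$, and then a large odd integer $B\ge M$. Put

$$\kappa=M^{-1/4},\qquad N=RM,\qquad \lambda_j=B^{-2j},\qquad T=N(1+3\sigma).$$

Implied constants below depend only on $\Gamma$. The *steps* $1,\ldots,N$ are divided into $R$ *rounds* of $M$ consecutive steps.

**Reading a register.** Let $Z_j=\lambda_j\mathbb Z^k/\mathbb Z^k$. For $c\in Z_j$, let $Q_j(c)$ be the box $|z-c|_\infty\le\lambda_j/4$. Put $c_j=c$, and for $l=j-1,\ldots,1$ let $c_l$ be the point of $Z_l$ nearest to $c_{l+1}$. The *digits* of $c$ are

$$\xi_l=(B/\lambda_l)(c_{l+1}-c_l)\in\mathbb R^k\qquad(l<j),$$

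where each difference is represented by its shortest vector. From the digits we form two quantities.

- The *running mean* $\hat p_j(c)$ is the Euclidean projection onto $\Delta$ of the average of $\xi_l/\kappa$ over the earlier steps $l$ of the round containing $j$. It is 0 if there are none. Extend $\hat p_j$ to a continuous map $\mathbb T^k\to\Delta$ that is constant on each $Q_j(c)$.
- If $j>M$, the *sketch* of $c$ is $(p,U)$. Here $p$ is the average of $\xi_l/\kappa$ over the preceding round, and the columns of $U$ are the vectors $\xi_l/\sqrt M$ of that round.

**The test.** Divide the clock circle into $N$ consecutive arcs, one per step. Divide each arc into three *slots*: a shake slot of length $\sigma$, a snap slot of length $\sigma$, and a record slot of length $1+\sigma$.

Choose a continuous $\omega(\theta)\ge0$ that vanishes at the ends of every slot, has integral 1 over every slot, and is at most 1 on record slots. During step $j$, the register components of the fields at $((\theta,z),a)$ are as follows.

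| Slot | $V_0$ | $V_1$ |
|---|---|---|
| shake | $0$ | $\sqrt\omega\,\lambda_j(1,\ldots,1)$ |
| snap | $-\omega\Lambda\lambda_j\sin(2\pi z/\lambda_j)$ | $0$ |
| record | $\omega\,(\lambda_j/B)\,\kappa\,e(a)$ | $\sqrt\omega\,(\lambda_j/B)\,(e(a)-\hat p_j(z))$ |

The sine acts on each coordinate. The constant $\Lambda$ is so large that the time-one flow of $\dot x=-\Lambda\sin2\pi x$ maps $\{|x|\le\frac12-\frac1B\}$ into $\{|x|\le B^{-2}\}$.

**The cells.** Apply Lemma 7 to the finite set of all sketches defined above, obtaining $F_1,\ldots,F_J$. Inside the record slot of each step $j>M$, choose $J$ disjoint closed intervals of length $1/J$. For $c\in Z_j$, the product of the $h$th interval with $Q_j(c)$ is a cell. Its label is $F_h$ applied to the sketch of $c$. The cells do not affect the fields.

**Step 1: a process.** Let $\mu$ be stationary, and write $\mu(dy,a)=\mu_0(dy)\,\eta(a\mid y)$. Apply Proposition 14 to $\mathcal L=\sum_a\eta(a\mid y)L_a$. We obtain a process $Y_t=(\theta_t,z_1(t),\ldots,z_r(t))$. Put $\eta_t=\eta(\cdot\mid Y_t)$.

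Lifted to Euclidean space, $Y_t$ is a continuous semimartingale with drift $\mathbb E_{\eta_t}V_0$ and covariation rate $\mathbb E_{\eta_t}V_1V_1^T$. In particular $\theta_t=\theta_0+t$, so the times of all slots are known at time 0. The integral in Lemma 8 equals the expectation, at any time $t$, of

$$H_t=G(Y_t)-\alpha\,\mathbb E_{\eta_t}P+\beta .$$

Since $H_t$ is bounded and the time interval can be arbitrarily long, it suffices to prove

$$\mathbb E\int_{\rm period}H_t\,dt\ge-\varepsilon T/4 \tag{12}$$

for each full period that begins with step 1. Fix such a period.

Let $\nu_j=\int\omega\,\eta_t\,dt$, integrated over the record slot of step $j$. This is a random distribution on $D^r$. Put $b_{i,j}=\mathbb E_{\nu_j}e(a_i)$. The increment of $z_i$ over that slot is

$$(\lambda_j/B)\,(\kappa b_{i,j}+X_{i,j}),$$

where the $X_{i,j}$ are increments of continuous martingales with covariations

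$$C_{ii',j}=\int\omega\;\mathbb E_{\eta_t}\big(e(a_i)-\hat p_j(z_i(t))\big)\big(e(a_{i'})-\hat p_j(z_{i'}(t))\big)^T\,dt .$$

These covariations are $O(1)$. By the Burkholder–Davis–Gundy inequality, the maximum of each martingale increment over its slot has fourth moment $O(1)$.

**Step 2: the digits store the increments.** Let $\Omega$ be the event that the following hold for all $i$ and $j$, with distances in the maximum norm.

1. The net displacement of $z_i$ in shake slot $j$ is at most $\sqrt B\,\lambda_j$.
2. After that slot, every coordinate of $z_i$ is at least $\lambda_j/B$ away from $\lambda_j(\mathbb Z+\frac12)$.
3. Throughout record slot $j$, $z_i$ stays within $\lambda_j/\sqrt B$ of its position at the start of the slot.

The fields in a shake slot depend on neither $a$ nor $z$. By Lévy's characterization, each coordinate receives a Gaussian increment of variance $\lambda_j^2$, independent of the past. So conditions 1 and 2 each fail with probability $O(1/B)$. The moment bound in Step 1 gives the same estimate for condition 3. Thus

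$$\Pr(\Omega^c)=O(N/B). \tag{13}$$

Assume $\Omega$. In snap slot $j$ the register follows the deterministic flow, and it ends within $\lambda_{j+1}$ of the nearest grid point $c_{i,j}\in Z_j$. For large $B$ it then stays in $Q_j(c_{i,j})$ throughout the record slot. For $j<N$,

$$c_{i,j+1}-c_{i,j}=(\lambda_j/B)(\kappa b_{i,j}+X_{i,j})+O(\sqrt B\,\lambda_{j+1}).$$

The right side has norm less than $\lambda_j/2$. Hence $c_{i,j}$ is the point of $Z_j$ nearest to $c_{i,j+1}$. All later grid points of this register in the period therefore have the same $j$th digit, namely

$$\xi_{i,j}=\kappa b_{i,j}+X_{i,j}+O(B^{-1/2}). \tag{14}$$

**Step 3: the sketches match.** Fix a round other than the last, and renumber its steps as $l=1,\ldots,M$. Put

$$\bar\nu=\frac1M\sum_l\nu_l,\qquad \bar b_{i,l}=\frac1l\sum_{l'\le l}b_{i,l'},\qquad \bar b_{i,0}=0 .$$

On $\Omega$, register $i$ has one sketch $(p_i,U_i)$ during all record slots of the next round. Write $W\approx W'$ if $\mathbb E[\mathbf 1_\Omega|W-W'|]=O(\kappa)$.

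The $X_{i,l}$ are martingale differences with bounded variance, and $B\ge M$. So (14) gives

$$\mathbb E\Big[\mathbf 1_\Omega\Big|\frac1{\kappa l}\sum_{l'\le l}\xi_{i,l'}-\bar b_{i,l}\Big|\Big]=O\Big(\frac1{\kappa\sqrt l}\Big). \tag{15}$$

Since $1/(\kappa\sqrt M)=\kappa$, the case $l=M$ shows that $p_i\approx\mathbb E_{\bar\nu}e(a_i)$.

Projection onto $\Delta$ does not increase the distance to $\bar b_{i,l}\in\Delta$. Hence (15) also bounds the error of the running mean used in step $l+1$. The average of these bounds over the round is $O(\kappa)$. We obtain

$$\begin{aligned}
U_iU_{i'}^T&\approx\frac1M\sum_lX_{i,l}X_{i',l}^T\approx\frac1M\sum_lC_{ii',l}\\
&\approx\frac1M\sum_l\mathbb E_{\nu_l}\big(e(a_i)-\bar b_{i,l-1}\big)\big(e(a_{i'})-\bar b_{i',l-1}\big)^T .
\end{aligned} \tag{16}$$

The first approximation uses (14). The second holds because the matrices $X_{i,l}X_{i',l}^T-C_{ii',l}$ are martingale differences with bounded variance. The third uses the bound on the running means.

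Substituting $\bar b_{i,l}=\bar b_{i,l-1}+(b_{i,l}-\bar b_{i,l-1})/l$ shows that the $l$th summand in the last line of (16) equals

$$\mathbb E_{\nu_l}e(a_i)e(a_{i'})^T-\Big(l\,\bar b_{i,l}\bar b_{i',l}^T-(l-1)\,\bar b_{i,l-1}\bar b_{i',l-1}^T\Big)+\frac1l(b_{i,l}-\bar b_{i,l-1})(b_{i',l}-\bar b_{i',l-1})^T .$$

The middle terms telescope, and the last terms average to $O((\log M)/M)$. Therefore

$$U_iU_{i'}^T\approx\mathrm{Cov}_{\bar\nu}\big(e(a_i),e(a_{i'})\big).$$

By Markov's inequality, the probability that $\Omega$ holds and the sketches fail to $\delta$-match $\bar\nu$ is $O(\kappa/\delta)$. Choose $M$ so that the sum of these probabilities over the rounds is at most $\sigma/2$. Then choose $B$ so that (13) is at most $\sigma/2$. With probability at least $1-\sigma$, the event $\Omega$ holds and the sketches of each of the first $R-1$ rounds match.

**Step 4: the payoff.** Assume this event. Consider one of the first $R-1$ rounds, with average distribution $\bar\nu$. By (8) and the choice of cells, the integral of $G$ over each record slot of the following round is at least $\alpha\mathbb E_{\bar\nu}P-\beta-\sigma$. Since $G\ge0$,

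$$\int_{\rm period}G(Y_t)\,dt\ge\alpha\sum_{j\le N-M}\mathbb E_{\nu_j}P-(N-M)(\beta+\sigma).$$

Since $0\le P\le1$, and $\omega\le1$ on record slots,

$$\int_{\rm period}\mathbb E_{\eta_t}P\,dt\le\sum_{j\le N-M}\mathbb E_{\nu_j}P+T-(N-M).$$

Now $T-(N-M)=3\sigma N+M\le4\sigma T$. Combining these bounds gives

$$\int_{\rm period}H_t\,dt\ge-\sigma T-4\sigma T(\alpha+|\beta|).$$

On the remaining event, of probability at most $\sigma$, we use $H_t\ge-(\alpha+|\beta|)$. The expectation in (12) is therefore at least

$$-\sigma T(1+5\alpha+5|\beta|)\ge-\varepsilon T/4 .\qquad\square$$
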